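# Loss Bounds without Step Sizes: A Short Proof for Online Triplet Metric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The online metric learner of BodyPrint comes with a bound on its cumulative squared hinge loss relative to any fixed positive semi-definite matrix, provided the triplet matrices have bounded Frobenius norm. The usual proof of such a bound solves for the update and then computes with the step size. We give a proof that never solves for the update. It consists of one Cauchy–Schwarz inequality and two uses of an elementary property of minimizers, which is already needed to handle the projection onto the semi-definite cone. The hypotheses and constants are those of the original theorem, and the separable case is proved in the same way.

## 1. Introduction

Learning a Mahalanobis distance from relative comparisons is a standard way to adapt a descriptor to a retrieval task. In their work on human body shape matching, Wang *et al.* [10] learn such a distance online. Each incoming triplet moves the current matrix to reduce a hinge loss $\ell_i$, and the result is projected onto the positive semi-definite (PSD) cone. Their main theorem states that, starting from $M_1=I$ with aggressiveness $C>0$,

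$$\sum_{i=1}^T \ell_i^2(M_i)\le\Big(R+\frac1{2C}\Big)\Big(\|Q-I\|_F^2+2C\sum_{i=1}^T\ell_i^2(Q)\Big)$$

for every PSD matrix $Q$, where $R$ bounds the squared Frobenius norms of the triplet matrices.

In this paper we prove this bound directly from the minimization problems that define the algorithm. The proof rests on two observations. First, the current loss is at most $\sqrt R$ times the distance moved, plus the loss left after the move. The update minimizes a weighted sum of the squares of these two quantities, so Cauchy–Schwarz bounds the squared loss by $R+\frac1{2C}$ times the minimum value. Second, these minimum values are bounded by a telescoping sum, for the same reason that projection onto a convex set does not increase the distance to its points.

No Lagrange multiplier, step size, or distinction between zero and positive loss appears in the argument. We prove the one lemma it uses.

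## 2. Related Work

The algorithm of [10] combines the Passive-Aggressive (PA) updates of Crammer *et al.* [3] with the successive projections of POLA [9]. Its inseparable bound is the matrix form of the PA-II bound [3, Theorem 5]. The proofs in [10] are deferred to a supplement that we have not seen. Our point of comparison is therefore the argument of [3], the shortest we know, which we recall in Section 5. Gower *et al.* [5] extend that analysis to nonlinear convex models, with updates that linearize the loss. Another route, due to Freund and Schapire [4], makes the data separable by giving each example an extra coordinate. It requires a separable bound and a check that the enlarged problem reproduces the original run.

Our ingredients come from the theory of proximal methods. Lemma 1 is the Euclidean case of the three-point inequality of Chen and Teboulle [2], and its proof is the usual one for the growth of a strongly convex function around its minimizer. Kulis and Bartlett [6] and Campolongo and Orabona [1] study proximal, or implicit, online updates, which include the PA steps. The work [1] is the closest to ours in method. It telescopes the three-point inequality and compares the losses before and after a step, obtaining additive regret bounds. We make that comparison for the unsquared loss and then apply Cauchy–Schwarz, which produces the multiplicative constant above.

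The resulting inequality (7) is a lower bound on a Moreau envelope [8]. Li *et al.* [7, Appendix H.10] prove such a bound for smooth convex functions using gradients, and for the squared hinge loss it has the same constant. Our contribution is the short derivation of the loss bounds from these ideas. We do not claim the bounds or the lemma as new.

## 3. Online Metric Learning from Triplets

We work in $\mathbb R^{d\times d}$ with the Frobenius inner product and write $\|\cdot\|$ for its norm. A triplet $(x_i,x_i^+,x_i^-)$ of vectors in $\mathbb R^d$ defines the triplet matrix

$$V_i=(x_i-x_i^-)(x_i-x_i^-)^T-(x_i-x_i^+)(x_i-x_i^+)^T .$$

With $D_M^2(x,y)=(x-y)^TM(x-y)$ and $[z]_+=\max(0,z)$, its hinge loss is

$$\ell_i(M)=\big[1+D_M^2(x_i,x_i^+)-D_M^2(x_i,x_i^-)\big]_+=\big[1-\langle M,V_i\rangle\big]_+ .$$

This function is nonnegative and convex, so $\ell_i^2$ is convex too. If $\|V_i\|^2\le R$, then, since $[\cdot]_+$ is 1-Lipschitz,

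$$\ell_i(M)\le\sqrt R\,\|N-M\|+\ell_i(N)\qquad\text{for all }M,N. \tag{1}$$

The learner of [10] starts from $M_1=I$ and takes two steps in round $i$. In the separable case, the first step is

$$\tilde M_i=\operatorname*{argmin}_{M:\ \ell_i(M)=0}\|M-M_i\|^2 . \tag{2}$$

In the inseparable case, for a fixed $C>0$, it is

$$\tilde M_i=\operatorname*{argmin}_{M}f_i(M),\qquad f_i(M):=\|M-M_i\|^2+2C\,\ell_i^2(M). \tag{3}$$

Here $f_i$ is twice the objective in Eq. (17) of [10]. In both cases, the second step is

$$M_{i+1}=\operatorname*{argmin}_{M\succeq0}\|M-\tilde M_i\|^2 . \tag{4}$$

Each problem minimizes a continuous, coercive, strictly convex function over a closed convex set. The minimizer therefore exists and is unique when the set is nonempty, which for (2) is guaranteed by separability.

## 4. Proving the Loss Bounds

### 4.1. A Property of Minimizers

Problems (2), (3) and (4) all have the following form.

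**Lemma 1.** *Let $h$ be a real convex function on a convex set $\mathcal K\subseteq\mathbb R^{d\times d}$, let $X\in\mathbb R^{d\times d}$, and suppose that $Y$ minimizes $f(M)=\|M-X\|^2+h(M)$ over $\mathcal K$. Then*

$$f(Y)\le f(Q)-\|Q-Y\|^2\qquad\text{for all }Q\in\mathcal K .$$

*Proof.* The function $g(M)=f(M)-\|M-Y\|^2$ is $h$ plus an affine function, so it is convex. Also $g(Y)=f(Y)$. For $0<t\le1$ and $Z=(1-t)Y+tQ$,

$$f(Y)\le f(Z)=g(Z)+t^2\|Q-Y\|^2\le(1-t)f(Y)+t\,g(Q)+t^2\|Q-Y\|^2 .$$

Hence $f(Y)\le g(Q)+t\|Q-Y\|^2$. Let $t\to0$. ∎

Applied to (4) with $h=0$, the lemma gives the familiar inequality

$$\|Q-M_{i+1}\|^2\le\|Q-\tilde M_i\|^2\qquad\text{for all }Q\succeq0. \tag{5}$$

### 4.2. Separable Case

**Theorem 1** ([10]). *Suppose that $\|V_i\|^2\le R$ for all $i$, and that some $M^*\succeq0$ satisfies $\ell_i(M^*)=0$ for all $i$. For every $T\ge1$, the iterates defined by (2) and (4) from $M_1=I$ satisfy*

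$$\sum_{i=1}^T\ell_i^2(M_i)\le R\,\|M^*-I\|^2 .$$

*Proof.* Since $\ell_i(\tilde M_i)=0$, inequality (1) gives $\ell_i^2(M_i)\le R\|\tilde M_i-M_i\|^2$. By Lemma 1 applied to (2), followed by (5),

$$\|\tilde M_i-M_i\|^2\le\|M^*-M_i\|^2-\|M^*-M_{i+1}\|^2 .$$

Sum over $i$. ∎

### 4.3. Inseparable Case

We now prove the main theorem. The proof does not depend on Theorem 1.

**Theorem 2** ([10]). *Suppose that $C>0$ and $\|V_i\|^2\le R$ for all $i$. For every $T\ge1$ and every $Q\succeq0$, the iterates defined by (3) and (4) from $M_1=I$ satisfy*

$$\sum_{i=1}^T \ell_i^2(M_i)\le\Big(R+\frac1{2C}\Big)\Big(\|Q-I\|^2+2C\sum_{i=1}^T\ell_i^2(Q)\Big). \tag{6}$$

*Proof.* By (1) and Cauchy–Schwarz in $\mathbb R^2$,

$$\ell_i^2(M_i)\le\Big(\sqrt R\,\|\tilde M_i-M_i\|+\ell_i(\tilde M_i)\Big)^2\le\Big(R+\frac1{2C}\Big)f_i(\tilde M_i). \tag{7}$$

By Lemma 1 applied to (3), followed by (5),

$$f_i(\tilde M_i)\le f_i(Q)-\|Q-M_{i+1}\|^2=2C\,\ell_i^2(Q)+\|Q-M_i\|^2-\|Q-M_{i+1}\|^2. \tag{8}$$

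Insert (8) into (7) and sum over $i$. The distances telescope to at most $\|Q-I\|^2$. ∎

### 4.4. Remark on the Closed Form

In practice, step (3) is computed by the formula

$$\tilde M_i=M_i+\alpha_iV_i,\qquad \alpha_i=\frac{\ell_i(M_i)}{\|V_i\|^2+\frac1{2C}} . \tag{9}$$

The proof does not use this formula, but it is easy to confirm that it describes the same algorithm. At $M_i+\alpha_iV_i$ the loss equals $\alpha_i/(2C)$. Hence the gradient $2(M-M_i)-4C\ell_i(M)V_i$ of the convex function $f_i$ vanishes there. It also follows that $f_i(\tilde M_i)=\ell_i^2(M_i)/(\|V_i\|^2+\frac1{2C})$, so (7) is an equality whenever $\|V_i\|^2=R$.

## 5. Comparison with the PA Analysis

**The earlier argument.** Write $\ell=\ell_i(M_i)$ and $q=\ell_i(Q)$. Transferred to matrices, the proof in [3] has five steps before the final summation.

1. Solve (3) to obtain (9).
2. Establish the projection inequality (5).
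3. Treat $\ell=0$ separately. For $\ell>0$, use the form of the hinge loss to get $\langle Q-M_i,V_i\rangle\ge\ell-q$, and expand the squared distances to find
$$\|Q-M_i\|^2-\|Q-\tilde M_i\|^2\ge\alpha_i\big(2\ell-2q-\alpha_i\|V_i\|^2\big).$$
4. Subtract the auxiliary square $\big(\alpha_i/\sqrt{2C}-\sqrt{2C}\,q\big)^2$ from the right side to cancel the cross term.
5. Substitute the value of $\alpha_i$, simplify, and use $\|V_i\|^2\le R$.

**What is removed.** Both proofs are short, and both telescope the squared distance to $Q$. Ours keeps step 2, in the form of Lemma 1, whose proof is no longer with the term $h$ than without it. Steps 1, 3, 4 and 5 are replaced by a second use of that lemma and the single line (7). There is no auxiliary square to guess. The two factors in (6) also have separate explanations: the first is the Cauchy–Schwarz constant, and the second is the telescoped bound on the minimum values.

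**What the proof uses.** The linear form of the hinge loss enters only through (1). Consequently Theorem 2 holds, with the same proof, for any nonnegative convex $\sqrt R$-Lipschitz functions $\ell_i$ on $\mathbb R^{d\times d}$, as long as the iterates are the exact minimizers in (3) and (4). One example is the largest hinge loss in a mini-batch of triplets, each with $\|V\|^2\le R$. For this loss the formula (9), on which the earlier argument is built, no longer solves (3) in general.

## 6. Conclusion

We proved both loss bounds of [10], with their original hypotheses and constants, without computing the update. In the inseparable case, Cauchy–Schwarz bounds each squared loss by a constant times the minimum of that round's objective. One elementary lemma, applied to each of the two steps of the algorithm, then bounds the sum of these minima.

## References

[1] N. Campolongo and F. Orabona. Temporal variability in implicit online learning. In *NeurIPS*, 2020. arXiv:2006.07503.

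[2] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3(3):538–543, 1993.

[3] K. Crammer, O. Dekel, J. Keshet, S. Shalev-Shwartz, and Y. Singer. Online passive-aggressive algorithms. *Journal of Machine Learning Research*, 7:551–585, 2006.

[4] Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

[5] R. M. Gower, M. Blondel, N. Gazagnadou, and F. Pedregosa. Cutting some slack for SGD with adaptive Polyak stepsizes. arXiv:2202.12328, 2022.

[6] B. Kulis and P. L. Bartlett. Implicit online learning. In *ICML*, 2010.

[7] H. Li, K. Acharya, and P. Richtárik. The power of extrapolation in federated learning. arXiv:2405.13766, 2024.

[8] J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France*, 93:273–299, 1965.

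[9] S. Shalev-Shwartz, Y. Singer, and A. Y. Ng. Online and batch learning of pseudo-metrics. In *ICML*, 2004.

[10] J. Wang, K. Ma, V. K. Singh, T. Huang, and T. Chen. BodyPrint: Pose invariant 3D shape matching of human bodies. In *ICCV*, 2015.
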